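# Exact Error Exponents for Wyner's Common Information of Doubly Symmetric Binary Sources in Two Ranges of Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wyner's source simulation problem, the error can be made exponentially small at every rate above the common information. We study the best exponent, over all codes, for the doubly symmetric binary source with crossover probability $\epsilon$. For $\epsilon<\epsilon_0\approx0.213$, we determine the exponent of the relative entropy on an interval of rates starting at the common information. There it equals the random-coding exponent. For $\epsilon>\epsilon_1\approx0.288$, we show that the random-coding formula is strictly too small at all rates sufficiently close to the common information. For an error measure that ignores discrepancies within a factor of two, this phase transition occurs exactly at $\epsilon_0$. For the Rényi divergence of order $2$ and $\epsilon\le1/4$, we also determine the exponent on an explicit interval that reaches above the critical rate. The converses rest on a counting version of Kleitman's diameter theorem and on a nuclear-norm bound.

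## I. Introduction

Wyner [1] found the least rate of common randomness that lets two terminals simulate a pair of correlated sources. Yu and Tan [2], [3] replaced his relative entropy criterion by Rényi divergences. Yu [4] computed the resulting rates for the doubly symmetric binary source (DSBS) at all orders in $(1,\infty)$, and recently [5] gave a single-letter formula at order $\infty$ for all finite sources.

These results locate the threshold rate. Above it the error decays exponentially [2], [4], [6], and the next question is how fast. For a fixed test channel and a random codebook, the exponent is known [7]–[9]. This says nothing about the best code, whose two decoders may be arbitrary channels on blocks of length $n$. To our knowledge, the optimal exponent has not been determined on any interval of rates for a dependent source with full support.

### A. Our Contributions

We prove an upper bound on the exponent of every code for the DSBS. For $\epsilon<\epsilon_0$, it meets the random-coding exponent on an interval of rates starting at Wyner's common information. This settles the exponent there for all Rényi orders in $(0,1]$, including Wyner's relative entropy.

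Some restriction on $\epsilon$ is necessary. For $\epsilon>\epsilon_1$, we construct codes that improve on the random-coding formula by a constant factor near the common information. For the factor-two error defined below, they do so for every $\epsilon>\epsilon_0$.

For order $2$ and $\epsilon\le1/4$, a different converse shows that random coding is optimal on an explicit interval, part of which lies above the critical rate.

The first converse uses the splitting of entropy from [4]. We turn it into a sharp lower bound on the number of distant pairs in a product of two subsets of the Hamming cube.

### B. Notations

Logarithms are natural, $\bar x=1-x$, and $h$ is the binary entropy. We write $D(r\|\epsilon)$ for the binary relative entropy, $D_\alpha$ for the Rényi divergence, and $d(x,y)$ for the Hamming distance. Distributions on $\{0,1\}^2$ are listed in the order $00,01,10,11$. The DSBS is $\pi=(\bar\epsilon,\epsilon,\epsilon,\bar\epsilon)/2$ with $0<\epsilon<1/2$, and $\pi^n$ is its $n$-fold product. Put
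$$\rho=1-2\epsilon,\qquad a=\frac{1-\sqrt\rho}{2},\qquad b=\frac{a^2}{\bar\epsilon},\qquad \lambda=\ln\frac{\bar\epsilon}{\epsilon}.$$
For $0\le\mu\le1/2$ and $0\le t\le2\mu$, let
$$H_\mu(t)=H\left(\bar\mu-\tfrac t2,\ \tfrac t2,\ \tfrac t2,\ \mu-\tfrac t2\right).$$
This is the entropy of two $\mathrm{Bern}(\mu)$ bits that differ with probability $t$. It is concave in $t$, with maximum $2h(\mu)$ at $t=2\mu\bar\mu$.

### C. Problem Formulation

A code of rate $R$ consists of $N=\lceil e^{nR}\rceil$ pairs of distributions on $\{0,1\}^n$. It generates
$$P(x,y)=\frac1N\sum_{m=1}^N P_{X^n|M}(x|m)\,P_{Y^n|M}(y|m).$$
The *reliability function of order $\alpha>0$* is
$$E_\alpha(R)=\limsup_{n\to\infty}-\frac1n\ln\min_P D_\alpha(P\|\pi^n).$$
We define $E_{\mathsf F}(R)$ in the same way from the *factor-two error*
$$\delta(P)=\sum_{x,y}\big[(P-2\pi^n)_++(\pi^n-2P)_+\big].$$
It is small when every event has the right probability up to a factor of two and a small additive term. All our lower bounds on exponents also hold with $\liminf$, so every value we determine is a limit.

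## II. Main Results

Wyner's optimal decomposition is $X=W\oplus U_1$, $Y=W\oplus U_2$, where $W\sim\mathrm{Bern}(1/2)$ and $U_1,U_2\sim\mathrm{Bern}(a)$ are independent. The likelihood ratio $\ell=P_{XY|W}/\pi$ takes the values $(2\bar b,1,1,2b)$ as a function of $(U_1,U_2)$. Define
$$\Lambda(s)=\ln\mathbb E[\ell^s]=\ln\big(\epsilon+2^s\bar\epsilon\,(b^{1+s}+\bar b^{1+s})\big),\qquad E_{\mathsf r}(R)=\max_{0\le s\le1}\{sR-\Lambda(s)\}.$$
Wyner's common information is $C_{\mathsf W}=\Lambda'(0)$. The random-coding exponent $E_{\mathsf r}$ is affine above the *critical rate* $R_{\mathsf{cr}}=\Lambda'(1)$.

For $r\in(0,1)$ and $\mu\in[0,1/2]$, define
$$K_\mu(r)=H_\mu(\min\{r,2\mu\bar\mu\}),\qquad t_{r,\mu}=\frac1\lambda\Big(R+D(r\|\epsilon)+K_\mu(r)-\ln\frac2{\bar\epsilon}\Big),$$
$$F_r(\mu)=D(r\|\epsilon)+K_\mu(r)-\sup\{H_\mu(t):0\le t\le2\mu,\ t>t_{r,\mu}\},$$
with $\sup\emptyset=-\infty$. Call $\mu$ *admissible* for $r$ if $2h(\mu)-K_\mu(r)\le D(r\|\epsilon)$. Finally, set
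$$E_{\mathsf{sp}}(R)=\inf_{0<r<1}\max\Big\{D(r\|\epsilon),\ \sup_{\mu\text{ admissible}}F_r(\mu)\Big\}.$$

**Theorem 1 (Bounds on the Reliability Function).** Let $0<\epsilon<1/2$ and $R>C_{\mathsf W}$.

1. For $0<s\le1$ and $0<\alpha\le1+s$, we have $E_\alpha(R)\ge sR-\Lambda(s)$.
2. For every $\alpha>0$, we have $E_\alpha(R)\le E_{\mathsf F}(R)\le E_{\mathsf{sp}}(R)$.

Statement 1 is the known resolvability bound [6], [9]. Statement 2 is new. To say when they meet, let
$$\vartheta(\epsilon)=\frac{\ln(\bar a/a)}{\lambda}-\sqrt\rho=\frac{\operatorname{artanh}\eta}{\operatorname{artanh}\eta^2}-\eta,\qquad \eta=\sqrt\rho .$$
The derivatives of $\operatorname{artanh}\eta$ and $\operatorname{artanh}\eta^2$ have the decreasing ratio $(1+\eta^2)/(2\eta)$. Hence $\vartheta$ increases from $0$ to $\infty$ as $\epsilon$ runs through $(0,1/2)$. The equations
$$\vartheta(\epsilon_0)^2=1-2\epsilon_0,\qquad \vartheta(\epsilon_1)^2=2-3\epsilon_1$$
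therefore have unique solutions, $\epsilon_0\approx0.213$ and $\epsilon_1\approx0.288$.

**Theorem 2 (Low Rates and a Phase Transition).**

1. If $\epsilon<\epsilon_0$, there is $s_1=s_1(\epsilon)\in(0,1]$ with the following property. For $0<s\le s_1$, $R=\Lambda'(s)$ and $0<\alpha\le1+s$,
$$E_\alpha(R)=E_{\mathsf F}(R)=E_{\mathsf r}(R)=s\Lambda'(s)-\Lambda(s).$$
2. If $\epsilon>\epsilon_0$, then $\liminf_{R\downarrow C_{\mathsf W}}E_{\mathsf F}(R)/E_{\mathsf r}(R)>1$.
3. If $\epsilon>\epsilon_1$ and $0<\alpha\le1$, then $\liminf_{R\downarrow C_{\mathsf W}}E_\alpha(R)/E_{\mathsf r}(R)>1$.

Our proof does not give an explicit value of $s_1$. The next result has explicit endpoints. Put
$$\zeta=\sqrt{\frac{1-\rho}{1+3\rho}},\qquad R_-=\ln2-\rho\zeta^2\ln\Big(1+\frac1\rho\Big),\qquad R_+=h\Big(\frac{1-\zeta}2\Big).$$

**Theorem 3 (Order Two Above the Critical Rate).** If $R_-\le R<R_+$, then
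$$E_2(R)=R-\ln\frac{1+3\rho}{1+\rho}.$$
If $\epsilon\le1/4$, then $R_+>\max\{R_-,R_{\mathsf{cr}}\}$.

For example, at $\epsilon=0.1$ we have, in bits, $C_{\mathsf W}\approx0.873$, $R_{\mathsf{cr}}\approx0.943$, $R_-\approx0.945$ and $R_+\approx0.957$.

## III. Discussion

A code is an approximation of the matrix $\pi^n$ with nonnegative rank at most $N$, as emphasized in [4]. Our converses do not use the uniformity of $M$, so they hold for every probability matrix of that nonnegative rank. Statement 2 of Theorem 1 also bounds the total variation exponent, since $\delta(P)\le\|P-\pi^n\|_1$.

The converse in Theorem 3 uses only the entrywise nonnegativity of $P$ and its *ordinary* rank. In that range, even factors of arbitrary sign cannot improve on random sampling. The argument is a weighted form of the classical rank bound through the trace and the Frobenius norm; see [10].

The phase transition reflects a choice available to the code designer. Atypically light noise vectors make $P$ much larger than $\pi^n$ at some points. Expurgating them, in the spirit of Gallager [11], removes this excess but creates a deficit on close pairs $(x,y)$. Theorem 2 identifies ranges of $\epsilon$ in which each error is the cheaper one.

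We do not determine the exponent outside the stated ranges. In particular, the low-rate behavior of $E_1$ for $\epsilon_0\le\epsilon\le\epsilon_1$ remains open.

## IV. Proof of Theorem 1

### A. Achievability

Draw $N$ independent uniform codewords and apply Wyner's test channel to the selected one. Condition on that codeword and apply Jensen's inequality to the others. With $(1+x)^s\le1+x^s$, this gives
$$\mathbb E\,e^{sD_{1+s}(P\|\pi^n)}\le\mathbb E\Big(1+\frac1N\prod_{i=1}^n\ell_i\Big)^s\le1+N^{-s}e^{n\Lambda(s)}.$$
Statement 1 follows, because $D_\alpha$ is nondecreasing in $\alpha$.

### B. Counting Pairs

For $p,q\in[0,1]$ and $\tau\in\mathbb R$, let
$$g_\tau(p,q)=\max_T\{H(T)+\tau\,T(X\ne Y)\},$$
where $T$ ranges over couplings of $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$. Define $\gamma_\tau$ on $[0,\ln2]$ by $\gamma_\tau(h(p))=g_\tau(p,p)$.

**Lemma 1.** The function $\gamma_\tau$ is increasing, and $\gamma_\tau'(z)$ is jointly continuous in $(\tau,z)$, with $\gamma_\tau'(0)=2$ and $\gamma_\tau'(\ln2)=1+e^\tau$. For $\tau\ge0$, it is convex and
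$$g_\tau(p,q)\ge\tfrac12\big[\gamma_\tau(h(p))+\gamma_\tau(h(q))\big].\tag{1}$$
For $\tau\le0$, it is concave and (1) is reversed.

Inequality (1) is the consequence of entropy splitting used in [4]. Related convexity properties appear in [12]. Appendix A gives a short proof of the whole lemma.

**Lemma 2 (Close Pairs).** If $A,B\subseteq\{0,1\}^n$ and $|A||B|\le e^{2nh(\mu)}$, then at most $e^{nK_\mu(r)}$ pairs in $A\times B$ satisfy $d(x,y)\le rn$.

**Lemma 3 (Distant Pairs).** For every $\xi\in(0,1)$ there is $n_0$ such that the following holds for all $n\ge n_0$, $\mu\in[0,1/2]$ and $t\in[0,2\mu]$. If $|A||B|\ge e^{2nh(\mu)}$, then at least $e^{n(H_\mu(t)-\xi)}$ pairs in $A\times B$ satisfy $d(x,y)\ge(t-\xi)n$.

Lemma 2 is a form of the known sharp small-set expansion bounds [12]–[15]. Lemma 3 is a counting version of Kleitman's diameter theorem [16], and concentric Hamming spheres show that it is sharp for $t\ge2\mu\bar\mu$. Reverse small-set expansion [13], [15] bounds sums of the form $\sum e^{\tau d(x,y)}$. We need the tail count itself, which such sums do not determine. See [17] for related results on Euclidean spheres. The two lemmas are proved in Appendices B and C.

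### C. Converse

The inequality $z^2-2\le2(z-1)^2$ gives
$$\delta(P)\le2\sum\big(\sqrt P-\sqrt{\pi^n}\big)^2\le2D_{1/2}(P\|\pi^n).$$
Also, $D_\alpha\ge D_{1/2}$ for $\alpha\ge1/2$, and $D_\alpha\ge\frac{\alpha}{1-\alpha}D_{1/2}$ for $\alpha<1/2$ [18]. Hence $E_\alpha\le E_{\mathsf F}$.

Fix $r$ and write $D=D(r\|\epsilon)$. Suppose that $\delta(P)\le e^{-nE}$ along a subsequence, with $E>D$. We show that $E\le F_r(\mu)$ for some admissible $\mu$.

*Step 1: the code must produce close pairs.* By the definition of $\delta$,
$$P(d\le rn)\ge\tfrac12\big[\pi^n(d\le rn)-\delta(P)\big]\ge e^{-nD-o(n)}.\tag{2}$$

*Step 2: reduction to rectangles.* Write $P=\sum_m u_m\otimes v_m$, where all entries of $u_m$ and $v_m$ lie in $[0,1]$. Round these entries down to powers of two, and delete those below $e^{-Ln}$. This loses a factor of at most four, and an additional mass of at most $N4^ne^{-Ln}$. The latter is negligible in (2) when the constant $L$ is large.

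The rounded matrix is at most $P$. It is a sum of $O(n^2N)$ terms $w\,\mathbf 1_{A\times B}$. Group these terms by $w$ and by $\lfloor\log_2|A||B|\rfloor$. There are polynomially many groups, so one of them, with $N'$ terms of weight $w$, still satisfies (2).

Pass to a subsequence along which the rectangles in this group have size $e^{2nh(\mu)+o(n)}$ for some $\mu\in[0,1/2]$. Lemma 2 and continuity give
$$N'w\ge e^{-n(D+K_\mu(r))-o(n)},\qquad w\ge e^{-n(R+D+K_\mu(r))-o(n)}.\tag{3}$$
The group has total mass at most one. So $2h(\mu)-K_\mu(r)\le D$, and $\mu$ is admissible.

*Step 3: the same rectangles produce too many distant pairs.* Let $t\in[0,2\mu]$ satisfy $t>t_{r,\mu}$, and take $0<\xi<\min\{1,t-t_{r,\mu}\}$. Since $\pi^n(x,y)=(\bar\epsilon/2)^ne^{-\lambda d(x,y)}$, inequality (3) gives $w\ge4\pi^n(x,y)$ whenever $d(x,y)\ge(t-\xi)n$ and $n$ is large.

At every such pair in a rectangle of the group, we have $P-2\pi^n\ge P/2$. Lemma 3 and continuity now yield
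$$\delta(P)\ge\tfrac12N'w\,e^{n(H_\mu(t)-\xi)-o(n)}.$$
Use (3), let $\xi\downarrow0$, and optimize over $t$. This gives $E\le F_r(\mu)$. ∎

## V. Proof of Theorem 2

### A. Tightness for $\epsilon<\epsilon_0$

Let $R=\Lambda'(s)$ with $s>0$ small. By Theorem 1, it suffices to prove $E_{\mathsf{sp}}(R)\le E_{\mathsf r}(R)$.

Tilt the law $P_U$ of $(U_1,U_2)$ by $\ell^s$ to obtain
$$T=e^{-\Lambda(s)}\big(\bar\epsilon\bar b(2\bar b)^s,\ \epsilon/2,\ \epsilon/2,\ \bar\epsilon b(2b)^s\big).$$
Put $\mu_s=T(U_1=1)$ and $t_s=T(U_1\ne U_2)$. Choose $r$ so that $Q=(\bar r\bar b,r/2,r/2,\bar rb)$ has the same marginals as $T$. As $s\downarrow0$, we have $\mu_s\to a$ and $r,t_s\to\epsilon$.

Write $D=D(r\|\epsilon)$ and $c=-2\mu_s\ln a-2\bar\mu_s\ln\bar a$. The identities $D=D(Q\|P_U)$, $E_{\mathsf r}(R)=D(T\|P_U)$ and $R=\mathbb E_T\ln\ell$ read
$$D=c-H_{\mu_s}(r),\qquad E_{\mathsf r}(R)=c-H_{\mu_s}(t_s),\qquad R=-c+\ln\frac2{\bar\epsilon}+\lambda t_s.\tag{4}$$
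For $\mu$ near $a$, define
$$\theta(\mu)=\frac1\lambda\Big(R+D+H_\mu(r)-\ln\frac2{\bar\epsilon}\Big),\qquad G(\mu)=D+H_\mu(r)-H_\mu(\theta(\mu)).$$
These functions are smooth in $(s,\mu)$ near $(0,a)$. By (4), $\theta(\mu_s)=t_s$ and $G(\mu_s)=E_{\mathsf r}(R)$.

At a distribution $q$, the partial derivatives of $H_\mu(t)$ are
$$\partial_\mu H=\ln\frac{q_{00}}{q_{11}},\qquad \partial_tH=\frac12\ln\frac{q_{00}q_{11}}{q_{01}^2}.$$
At $Q$, the first equals $\ln(\bar b/b)$. At $T$, they equal $(1+s)\ln(\bar b/b)$ and $-s\lambda$, since $4b\bar b=e^{-2\lambda}$. Therefore
$$G'(\mu_s)=\big[1-(1+s)+s\big]\ln(\bar b/b)=0.$$

Near $(a,\epsilon)$ we can write
$$I_\mu(t):=2h(\mu)-H_\mu(t)=(t-2\mu\bar\mu)^2\,\iota(\mu,t),$$
with $\iota$ smooth and positive. At $s=0$ we have $G(\mu)=I_\mu(\theta(\mu))-I_\mu(\epsilon)$, $\theta(a)=\epsilon$ and $\theta'(a)=2h'(a)/\lambda$. Thus
$$G''(a)=8\,\iota(a,\epsilon)\,(\vartheta^2-\rho),$$
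which is negative for $\epsilon<\epsilon_0$. Hence there is $\beta>0$ such that, for all small $s$,
$$G(\mu)\le G(\mu_s)=E_{\mathsf r}(R)\quad\text{whenever }|\mu-a|\le\beta.\tag{5}$$

Let $\mu_r\in[0,1/2]$ solve $2\mu_r\bar\mu_r=r$, so that $\mu_r\to a$. Then
$$D\le D+I_{\mu_r}(\theta(\mu_r))=G(\mu_r)\le E_{\mathsf r}(R).$$
It remains to bound $F_r(\mu)$ for admissible $\mu$. There are three cases.

*Case 1: $\mu>a+\beta$.* Here $2h(\mu)-K_\mu(r)$ is bounded away from zero, while $D\to0$. No such $\mu$ is admissible for small $s$.

*Case 2: $\mu_r\le\mu\le a+\beta$.* Here $K_\mu(r)=H_\mu(r)$ and $t_{r,\mu}=\theta(\mu)\in(0,2\mu)$. So $F_r(\mu)\le G(\mu)$, and (5) applies.

*Case 3: $\mu<\mu_r$.* Here $K_\mu(r)=2h(\mu)$. The function $f(\mu)=t_{r,\mu}-2\mu\bar\mu$ satisfies
$$f'(\mu)=2(1-2\mu)\Big(\frac{h'(\mu)}{\lambda(1-2\mu)}-1\Big).$$
The ratio $h'(\mu)/(1-2\mu)$ is decreasing, and it exceeds $\lambda$ at $a$ because $\vartheta>0$. So $f'$ is bounded below by a positive constant on $(0,\mu_r]$. Moreover, $f(\mu_r)\to0$ as $s\downarrow0$.

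If $f(\mu)<0$, the choice $t=2\mu\bar\mu$ gives $F_r(\mu)=D$. The remaining values of $\mu$ form an interval of vanishing length ending at $\mu_r$. On it, $F_r(\mu)\le D+f(\mu)^2\iota(\mu,t_{r,\mu})$. The derivative of this upper bound is $f\cdot(2f'\iota+O(f))\ge0$. Hence $F_r(\mu)\le G(\mu_r)\le E_{\mathsf r}(R)$.

This proves Statement 1.

### B. Better Codes for Larger $\epsilon$

Let $S=2a-U_1-U_2$ and $Z=U_1\oplus U_2$. Direct calculation gives
$$\ln\ell-C_{\mathsf W}=\lambda\vartheta S-2\lambda(U_1-a)(U_2-a),\qquad \operatorname{Var}S=\epsilon,\qquad \operatorname{Var}\mathbb E[S|Z]=\frac{\epsilon\rho}{\bar\epsilon}.$$
The two terms in the first expression are uncorrelated, so $\sigma^2:=\Lambda''(0)=\lambda^2\epsilon(\vartheta^2+\epsilon)$. Fix $\kappa\in(0,1)$ and put
$$\Delta=R-C_{\mathsf W},\qquad E_0=\frac{\Delta^2}{2\sigma^2},\qquad v=\frac{\vartheta^2}{\vartheta^2+\epsilon},\qquad y_0=\frac{\kappa\lambda\vartheta\epsilon\Delta}{\sigma^2}.$$
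Then $E_{\mathsf r}(R)=E_0+O(\Delta^3)$ and $y_0^2/\epsilon=2\kappa^2vE_0$. We let $n\to\infty$ first and then $\Delta\downarrow0$.

*The code.* The event $\mathcal G=\{\sum_iS_i\le ny_0\}$ depends only on the weights $(k_1,k_2)$ of the two noise vectors, and its probability tends to one. Independently for each message $m$, draw a uniform center in $\{0,1\}^n$, and draw $(k_1,k_2)$ from its law conditioned on $\mathcal G$. The terminals output independent uniform points on the spheres of radii $k_1$ and $k_2$ about that center.

Let $P_m$ be the resulting product distribution, so that $P=N^{-1}\sum_mP_m$. With $\phi(z)=\Pr[\mathcal G^c\mid Z^n=z]$, its mean is
$$\bar P(x,y)=\pi^n(x,y)\,\frac{1-\phi(x\oplus y)}{\Pr[\mathcal G]}.$$

*Sampling error.* Let $\psi(u)=\min\{u^2,|u|\}$ and $\Psi=\sum\pi^n\psi\big((P-\bar P)/\pi^n\big)$. Split $P=P'+P''$, where $P'$ retains the entries of each $P_m$ that are at most $Ne^{-2nE_0}\pi^n$. Independence of the messages gives
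$$\mathbb E\sum\frac{(P'-\mathbb EP')^2}{\pi^n}\le e^{-2nE_0}.$$
Since $\psi(u+u')\le4u^2+2|u'|$, it follows that $\mathbb E\Psi\le4e^{-2nE_0}+4\,\mathbb E\|P''\|_1$.

At the generated pair, $P_m/\pi^n=\prod_i\ell_i/p(k_1,k_2)$, where $p$ is the unconditioned law of the weights. The event $p(k_1,k_2)<e^{-2nE_0}$ has unconditioned probability at most $(n+1)^2e^{-2nE_0}$. Thus, for large $n$,
$$\mathbb E\|P''\|_1\le2(n+1)^2e^{-2nE_0}+2\Pr\Big[\sum_i\ln\ell_i>n(R-4E_0),\ \sum_iS_i\le ny_0\Big].$$
Apply the Chernoff bound with multipliers $\Delta/\sigma^2$ and $(1-\kappa)\lambda\vartheta\Delta/\sigma^2$ for the two constraints. It shows that $\mathbb E\Psi$ decays with exponent at least
$$\big(1+(1-\kappa)^2v\big)E_0+O(\Delta^3).\tag{6}$$
Fix a code with $\Psi\le\mathbb E\Psi$. For small $\Delta$, the exponent (6) exceeds $E_{\mathsf r}(R)$ by a constant factor. It remains to control the bias $\bar P-\pi^n$.

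*Factor-two error.* For large $n$ we have $\bar P\le\frac54\pi^n$ everywhere, and $\bar P\ge\frac34\pi^n$ wherever $\phi\le1/4$. Hence
$$\delta(P)\le O(\Psi)+\Pr[\phi(Z^n)>1/4].$$
By Chebyshev's inequality, $\phi(Z^n)>1/4$ implies $\sum_i\mathbb E[S_i|Z_i]\ge ny_0-O(\sqrt n)$. The Chernoff exponent of this event is
$$\frac{y_0^2\bar\epsilon}{2\epsilon\rho}+O(\Delta^3)=\frac{\kappa^2v\bar\epsilon}{\rho}E_0+O(\Delta^3).$$
The inequality $v\bar\epsilon>\rho$ is equivalent to $\vartheta^2>\rho$. Choosing $\kappa$ close to one proves Statement 2.

*Relative entropy.* For $0\le u\le e^{O(n)}$, we have $u\ln u-u+1\le O(n)\psi(u-1)$. Also $\psi(u+u')\le4\psi(u)+4\psi(u')$. Therefore
$$D_1(P\|\pi^n)\le O(n)\big(\Psi+\mathbb E[\phi(Z^n)^2]\big).$$
Let $S_i'$ be a copy of $S_i$ that is conditionally independent of it given $Z_i$. Then
$$\mathbb E[\phi^2]\le\Pr\Big[\sum_i(S_i+S_i')>2ny_0\Big],\qquad \operatorname{Var}(S+S')=2\epsilon(1+\rho/\bar\epsilon).$$
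The Chernoff exponent is
$$\frac{y_0^2}{\epsilon(1+\rho/\bar\epsilon)}+O(\Delta^3)=\frac{2\kappa^2v\bar\epsilon}{2-3\epsilon}E_0+O(\Delta^3).$$
The inequality $2v\bar\epsilon>2-3\epsilon$ is equivalent to $\vartheta^2>2-3\epsilon$. Choosing $\kappa$ close to one proves Statement 3 for $\alpha=1$, and hence for $0<\alpha\le1$. ∎

## VI. Proof of Theorem 3

Put $\nu=\sqrt{(1+3\rho)/(1+\rho)}$. Then $\Lambda(1)=2\ln\nu$, and Theorem 1 gives $E_2(R)\ge R-2\ln\nu$.

For the converse, let $\chi^2=\sum(P-\pi^n)^2/\pi^n$, so that $D_2=\ln(1+\chi^2)$. Set $r_*=\rho\zeta^2<\epsilon$. Direct calculation gives $R_-=2\ln\nu+D(r_*\|\epsilon)$. Suppose that along a subsequence
$$\chi^2\le e^{-nE},\qquad E>R-2\ln\nu\ge D(r_*\|\epsilon).\tag{7}$$

*Step 1: $\chi^2$ as an average of Frobenius norms.* Use the alphabet $\{+1,-1\}$, so that $\pi(x,y)=(1+\rho xy)/4$. Recall that $\eta=\sqrt\rho$. For a uniform sign $\omega$,
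$$\frac1{\pi(x,y)}=\mathbb E_\omega\,c_\omega(x,y)^2,\qquad c_\omega(x,y)=2\sqrt{\frac{(1+\eta\omega x)(1-\eta\omega y)}{1-\rho^2}}.$$
For $\omega\in\{\pm1\}^n$ and a matrix $B$, define $M_\omega[B](x,y)=B(x,y)\prod_ic_{\omega_i}(x_i,y_i)$. This rescales rows and columns, so it preserves rank. With $\omega$ uniform,
$$\chi^2=\mathbb E_\omega\|M_\omega[P-\pi^n]\|_F^2.\tag{8}$$

*Step 2: an upper bound on the nuclear norm.* For one letter,
$$M_+[\pi]=\frac1{2\sqrt{1+\rho}}\begin{pmatrix}1+\rho&(1+\eta)\sqrt{1-\rho}\\(1-\eta)\sqrt{1-\rho}&1+\rho\end{pmatrix},$$
and $M_-[\pi]$ is its transpose. Both have Frobenius norm $1$ and determinant $\rho/(1+\rho)$. Their singular values are therefore $\nu(1\pm\zeta)/2$.

The sum of the $N$ largest singular values of $M_\omega[\pi^n]$ is thus $\nu^n$ times the probability of the $N$ most likely i.i.d. $\mathrm{Bern}((1-\zeta)/2)$ strings. Since $R<R_+$, this probability is at most $e^{-cn}$ for some $c>0$ and all large $n$.

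The matrix $M_\omega[P]$ has rank at most $N$, so its nuclear norm $\|\cdot\|_*$ equals its Ky Fan $N$-norm. The triangle inequality for the latter, Cauchy–Schwarz and (8) give
$$\mathbb E_\omega\|M_\omega[P]\|_*\le\nu^ne^{-cn}+\sqrt{N\chi^2}.\tag{9}$$

*Step 3: a lower bound from nonnegativity.* Consider the orthogonal matrices
$$O_+=\frac1{\sqrt{1+3\rho}}\begin{pmatrix}1+\rho&\eta\sqrt{1-\rho}\\-\eta\sqrt{1-\rho}&1+\rho\end{pmatrix},\qquad O_-=O_+^{\top}.$$
Each has a negative entry, but the weighted average $J(x,y)=\mathbb E_\omega[c_\omega(x,y)O_\omega(x,y)]$ is positive:
$$J=\frac2{\sqrt{(1+\rho)(1+3\rho)}}\begin{pmatrix}1+\rho&\rho\\\rho&1+\rho\end{pmatrix}.$$
Entrywise, $J=\nu\,\pi_*/\pi$, where $\pi_*$ is the DSBS with crossover probability $r_*$. Hence $J^{\otimes n}\ge\nu^ne^{nD(r_*\|\epsilon)}$ on the set $\{d\le r_*n\}$.

Since $\delta(P)\le2\chi^2$, assumption (7) implies (2) with $r=r_*$. Testing $M_\omega[P]$ against the orthogonal matrix $\bigotimes_iO_{\omega_i}$ now gives
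$$\mathbb E_\omega\|M_\omega[P]\|_*\ge\sum_{x,y}P(x,y)J^{\otimes n}(x,y)\ge\nu^ne^{-o(n)}.$$
Together with (9), this yields $\chi^2\ge\nu^{2n}e^{-o(n)}/N$, contradicting (7).

*Step 4: the interval.* If $\epsilon\le1/4$, then $\rho\ge1/2$ and $\zeta^2\le1/5$. Thus
$$\ln2-R_+=\sum_{k\ge1}\frac{\zeta^{2k}}{2k(2k-1)}<0.519\,\zeta^2,\qquad \ln2-R_-\ge\frac{\ln3}2\zeta^2>0.54\,\zeta^2.$$
Under the tilted law $T$ of Section V with $s=1$, we have $\ell\le2$ always, and $\ell=1$ with probability $\epsilon/\nu^2=\zeta^2(1+\rho)/2$. Since $R_{\mathsf{cr}}=\mathbb E_T\ln\ell$, it follows that
$$\ln2-R_{\mathsf{cr}}\ge\tfrac34\zeta^2\ln2>0.519\,\zeta^2.$$
So $R_+$ exceeds both $R_-$ and $R_{\mathsf{cr}}$. ∎

## Appendix A: Proof of Lemma 1

Let $L=\begin{pmatrix}1&e^\tau\\e^\tau&1\end{pmatrix}$. The Gibbs variational formula and convex duality give
$$g_\tau(p,q)=\inf_{f,f'>0}\big\{\ln(f^\top Lf')-\mathbb E_p\ln f-\mathbb E_q\ln f'\big\},$$
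where $f,f'$ are functions on $\{0,1\}$. The objective is convex in $(\ln f,\ln f')$. So when $p=q$, symmetry allows us to take $f=f'$. The identity
$$(f^\top Lf)(f'^\top Lf')-(f^\top Lf')^2=(1-e^{2\tau})(f_0f_1'-f_1f_0')^2$$
then proves (1) for $\tau\ge0$ and its reverse for $\tau\le0$.

For $p=q=\mu\in(0,1/2]$, the optimal coupling is proportional to $(e^{2u},e^\tau,e^\tau,e^{-2u})$ for some $u\ge0$. Consequently,
$$\frac{d}{d\mu}g_\tau(\mu,\mu)=4u,\qquad h'(\mu)=2u-2\varphi(u),\qquad \varphi(u)=\operatorname{artanh}\big(\tanh\tfrac\tau2\,\tanh u\big).$$
The derivative
$$\varphi'(u)=\frac{\tanh(\tau/2)}{1+\operatorname{sech}^2(\tau/2)\sinh^2u}$$
has absolute value below one and nonincreasing in $u$. Thus $u$ decreases as $\mu$ increases, and
$$\gamma_\tau'(h(\mu))=\frac2{1-\varphi(u)/u}>0.$$
The ratio $\varphi(u)/u$ moves monotonically from $\tanh(\tau/2)$ to $0$ as $u$ runs from $0$ to $\infty$. This gives the stated convexity, concavity, continuity and endpoint values. ∎

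## Appendix B: Proof of Lemma 2

Let $(X,Y)$ be uniform on the pairs being counted, assuming there are any. Let $p_i,q_i$ be the conditional means of $X_i,Y_i$ given $(X^{i-1},Y^{i-1})$. Then
$$\sum_i\mathbb E[h(p_i)+h(q_i)]\le H(X)+H(Y)\le2nh(\mu).$$
For $\tau\le0$, the chain rule, Lemma 1 and Jensen's inequality give
$$H(X,Y)+\tau rn\le\sum_i\mathbb E\,g_\tau(p_i,q_i)\le n\gamma_\tau(h(\mu)).$$
Since $H_\mu$ is concave, $\inf_{\tau\le0}\{\gamma_\tau(h(\mu))-\tau r\}=K_\mu(r)$. ∎

## Appendix C: Proof of Lemma 3

We couple the uniform distributions on $A$ and $B$ one coordinate at a time, as in [3]. The new point is that the tilt $\tau$ is chosen adaptively, according to the entropy that remains and the distance still required.

*A potential.* Put $\tau_0=3/\xi$, and let $\beta\in(0,1)$ be small. Constants below depend only on $\xi$. For $0\le\tau\le\tau_0$, extend $\gamma_\tau$ to $\mathbb R$ by its tangent lines at $0$ and $\ln2$. By Lemma 1, the extension is increasing and convex in its argument. It is also convex in $\tau$: on $[0,\ln2]$ it is a maximum of affine functions of $\tau$, and the slopes of the added lines are $2$ and $1+e^\tau$. For $m>0$, define
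$$\Phi(m,S,k)=\min_{0\le\tau\le\tau_0}\Big\{m\gamma_\tau\Big(\frac S{2m}\Big)-\tau k+\beta m\tau^2\Big\}.$$
The minimizer is unique. By Danskin's theorem, $\Phi$ is continuously differentiable, with
$$\nabla\Phi=\Big(\gamma_\tau(z)-z\gamma_\tau'(z)+\beta\tau^2,\ \ \tfrac12\gamma_\tau'(z),\ \ -\tau\Big),\qquad z=\frac S{2m},$$
evaluated at the minimizer. Also, $\Phi$ is homogeneous of degree one.

*The coupling.* Start from the state $(m,S,k)=(n,\ln|A||B|,tn)$. Since $\gamma_\tau(h(\mu))\ge H_\mu(t)+\tau t$, the initial potential satisfies $\Phi_0\ge nH_\mu(t)$.

At step $i$, let $p_i$ be the conditional mean of $X_i$ given $X^{i-1}$ under the uniform law on $A$. Define $q_i$ similarly from $B$ and $Y^{i-1}$. Let $\tau$ be the minimizer at the current state, and draw $(X_i,Y_i)$ from a coupling $T_i$ attaining $g_\tau(p_i,q_i)$. With $d_i=T_i(X_i\ne Y_i)$, subtract
$$e_i=\big(1,\ h(p_i)+h(q_i),\ d_i\big)$$
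from the state. The resulting law $\mathbb T$ has uniform marginals on $A$ and $B$.

Convexity of $\gamma_\tau$ and (1) give
$$\nabla\Phi\cdot e_i\le\tfrac12\big[\gamma_\tau(h(p_i))+\gamma_\tau(h(q_i))\big]-\tau d_i+\beta\tau_0^2\le H(T_i)+\beta\tau_0^2.$$
Up to time $j=n-\lceil\beta n\rceil$, the state divided by $n$ stays in a fixed compact subset of $\{m>0\}$. On that set, $\nabla\Phi$ is uniformly continuous. Summing the increments gives, on every path,
$$\sum_{i=1}^nH(T_i)\ge nH_\mu(t)-\Phi_j-\beta\tau_0^2n-o(n),\tag{10}$$
uniformly in $A,B,\mu,t$.

*Concentration.* Each of the differences
$$-\ln\mathbb T(X,Y)-\sum_iH(T_i),\qquad \ln|A||B|-\sum_i[h(p_i)+h(q_i)],\qquad d(X,Y)-\sum_id_i$$
is a sum of martingale differences with uniformly bounded conditional variances. So all three are $O(\sqrt n)$ on an event $\mathcal E$ of probability at least $1/2$.

On $\mathcal E$, for large $n$, the state at time $j$ has $S=O(\beta n)$ and $k=tn-d(X,Y)+O(\beta n)$. Trying $\tau=0$ and $\tau=\tau_0$ gives
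$$\Phi_j\le-\tau_0\big(tn-d(X,Y)\big)_++O(\beta n).$$
Choose $\beta$ small in terms of $\xi$. For large $n$, (10) then implies that on $\mathcal E$
$$-\ln\mathbb T(X,Y)\ge nH_\mu(t)+\tau_0\big(tn-d(X,Y)\big)_+-\xi n/2.$$

The pairs in $\mathcal E$ with $d<(t-\xi)n$ therefore have total probability at most $4^ne^{-5n/2}$, which tends to zero. The other pairs in $\mathcal E$ have total probability at least $1/4$, and each has probability at most $e^{-n(H_\mu(t)-\xi/2)}$. For large $n$, there are at least $e^{n(H_\mu(t)-\xi)}$ of them. ∎
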